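# Learning about a Changing State from Few Neighbors: Bounded Degrees and a Sharp Threshold in Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasaratha, Golub and Hak (2023) showed that Bayesian agents in a dense stochastic block model can track a changing state at the optimal rate when their neighbors' signal precisions are diverse. We determine how many neighbors this requires, keeping their diversity condition and one period of memory. Once the degree scale $d$ exceeds a constant, with high probability there is an equilibrium with mean aggregation error $O(1/d)$. Every equilibrium whose mean error is below a fixed constant has this rate. In these equilibria, the share of agents who miss the rate is exponentially small in $d$, and we identify the best possible exponent $\beta$. Consequently, for growing $d$, an equilibrium in which all agents have error $O(1/d)$ exists above the threshold $d=\beta^{-1}\log n$ and does not exist below it. We do not exclude additional equilibria with mean error bounded away from zero.

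## 1. Introduction

Most people follow a limited number of others, however large their society is. We ask whether that is enough for them to keep up with conditions that change over time.

Dasaratha, Golub and Hak (2023), henceforth DGH, study agents who estimate a moving Gaussian state from private signals and their neighbors' previous estimates. Their main theorem concerns stochastic block models with $n$ nodes and degrees of order $n$. Under *signal diversity*, with high probability some equilibrium lets every agent estimate the previous state with error $O(1/n)$. They also sketch an extension to degrees $n^\alpha$, for fixed $\alpha>0$. Both arguments need the number of paths of some fixed length between two nodes to be nearly deterministic. This fails at degrees $n^{o(1)}$.

We keep their model and diversity condition, with one period of memory, and let degrees have any order $d$ between a large constant and $n$. We make three contributions, each holding with high probability over the network.

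The *first* is that good aggregation on average needs no growth of degrees with population size. There is an equilibrium with mean error $O(1/d)$. Moreover, every equilibrium has mean error either $O(1/d)$ or above a fixed constant. We call equilibria of the former kind *accurate*.

The *second* is to count the agents left behind. There is an explicit $\beta>0$ such that, for each $\varepsilon>0$ and all large $d$, every accurate equilibrium has at most $ne^{-(\beta-\varepsilon)d}$ agents with error above $C_\varepsilon/d$. No equilibrium has a better exponent. Thus the conclusion of DGH's theorem, which covers all agents, has a sharp threshold at $d=\beta^{-1}\log n$.

The *third* is to bound the constant in the rate for accurate equilibria, using differences between arithmetic and harmonic means of precisions.

**An example.** Let the state be a random walk, and link each pair of nodes with probability $d/n$. Half the nodes have precision 1 and half have precision 2. Write $s$ for an agent's signal and $r$ for her estimate of the previous state. When these estimates are good, the two groups play approximately $(s+r)/2$ and $(2s+r)/3$. An observer can combine the two group averages in her neighborhood:
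$$3\bar a_2-2\bar a_1\approx(2\bar s_2-\bar s_1)+(\bar r_2-\bar r_1).$$
The first term estimates the state with variance about $6/d$. The second is inherited error, and it can be twice as large as the errors of individual neighbors. The difficulty is to show that inherited errors do not compound, although the weights transmitting them depend on the entire network.

Our results show that, for large $d$, the typical error in an accurate equilibrium is indeed close to $6/d$. Here $\beta=1/2$, so the threshold for everyone to learn well is $2\log n$, twice the connectivity threshold.

**Outline.** Sections 2 and 3 recall the model and its equilibria. Section 4 states the results and explains the arguments. Section 5 reviews related work, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2. Model

**State of the world.** The state follows $\theta_t=\rho\theta_{t-1}+\nu_t$ for $t\in\mathbb Z$, where $0<|\rho|\le1$ and the $\nu_t$ are standard normal.

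**Information and observations.** Each node $i\in N=\{1,\dots,n\}$ has a neighborhood $N_i$. The agent acting there at time $t$ sees $(a_{l,t-1})_{l\in N_i}$ and a signal $s_{i,t}=\theta_t+\eta_{i,t}$. The noise $\eta_{i,t}$ is centered normal with precision $\tau_i$, which lies in a fixed finite set $\mathbb S\subset(0,\infty)$. All shocks are independent, and the environment is commonly known. A node is *isolated* if $N_i=\emptyset$.

**Preferences and best responses.** Each agent minimizes $\mathbb E(a_{i,t}-\theta_t)^2$. As in DGH, priors are diffuse, so her action is the minimum-variance unbiased linear estimate of $\theta_t$.

We also consider the variant with a *starting time*. There, time-0 agents have only their signals, and all later agents best respond.

## 3. Updating and equilibrium

Let $r_{i,t}$ be the best estimate of $\theta_{t-1}$ from the observed actions, and let $e_{i,t}=r_{i,t}-\theta_{t-1}$. The *aggregation error* is $\kappa_{i,t}^2=\operatorname{Var}(e_{i,t})$. Best responses are
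$$a_{i,t}=\frac{\tau_is_{i,t}+\rho r_{i,t}/P_{i,t}}{\tau_i+1/P_{i,t}},\qquad P_{i,t}=1+\rho^2\kappa_{i,t}^2. \tag{1}$$
An isolated agent plays her signal, and we set her aggregation error to $\infty$. The *mean error* is
$$M=\frac1n\sum_{i\text{ not isolated}}\kappa_i^2 .$$

Let $\mathcal X$ be the compact convex set of covariance matrices, indexed by the non-isolated nodes, with diagonal entries at most $1/\min\mathbb S$. Best responses define a map $\Phi:\operatorname{Cov}(e_t)\mapsto\operatorname{Cov}(e_{t+1})$. It preserves $\mathcal X$ because an agent can copy one neighbor. It is continuous because private noise makes the covariance matrix of action errors positive definite.

Stationary equilibria in linear strategies, or simply *equilibria*, correspond to fixed points of $\Phi$. See DGH, Section 3, where the equivalent map on action covariances is used.

## 4. How many neighbors does good aggregation require?

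### 4.1 Networks and signals

A *block model* has finitely many network types $k$, with shares $\alpha_k>0$ and linking parameters $p_{kk'}\in[0,1]$. A share $q_{k\tau}$ of type $k$ has precision $\tau$. For $q_{k\tau}>0$, the *class* $(k,\tau)$ contains $\alpha_kq_{k\tau}n+O(1)$ nodes.

Given $d=d_n\le n$, distinct nodes $i,l$ are linked independently with probability
$$\pi_{il}=p_{k(i)k(l)}\,d/n.$$
The network may be directed, or undirected with $p$ symmetric. DGH's theorem is the case $d=n$.

*Signal diversity* means that each type $k$ has $p_{kk'}>0$ for some type $k'$ containing two different precisions. Define
$$\lambda_{k,k'\tau}=p_{kk'}\alpha_{k'}q_{k'\tau},\qquad \beta=\min_{k}\ \min_{\tau\in\mathbb S}\ \sum_{k'}\sum_{\tau'\ne\tau}\lambda_{k,k'\tau'} .$$
Under signal diversity, $0<\beta<1$. In a sparse network, $e^{-\beta d}$ is, up to constants, the share of agents whose neighbors all have the same precision.

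Constants below may depend on $\rho$ and the block model, but not on $n$ or $d$. We write *a.a.s.* for "with probability tending to one as $n\to\infty$."

### 4.2 Good aggregation at bounded degrees

**Theorem 1.** *Fix a block model with signal diversity. There are $c_*,C,d_0>0$ such that, if $d_0\le d\le n$, then a.a.s.:*

*(a) there is an equilibrium with $M\le C/d\le c_*$;*

*(b) every equilibrium with $M\le c_*$ has $M\le C/d$;*

*(c) in the model with a starting time, $M_t\le C/d$ for all $t\ge1$.*

Formally, an equilibrium is *accurate* if $M\le c_*$.

### 4.3 How many agents are left behind?

**Theorem 2.** *Fix a block model with signal diversity and $\varepsilon\in(0,\beta)$. There are $c,C_\varepsilon,d_\varepsilon>0$ such that, if $d_\varepsilon\le d\le n$, then a.a.s.:*

*(a) in every accurate equilibrium, at most $ne^{-(\beta-\varepsilon)d}$ agents have $\kappa_i^2>C_\varepsilon/d$;*

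*(b) in every equilibrium, at least $\lfloor ne^{-(\beta+\varepsilon)d}\rfloor$ agents have $\kappa_i^2\ge c\,d^{-1/3}$.*

Taking $\varepsilon$ small and comparing these counts with 1 gives the threshold.

**Corollary 1.** *Assume signal diversity and $d\to\infty$.*

*(a) If $\liminf\beta d/\log n>1$, there is $C$ such that a.a.s. an accurate equilibrium exists and every accurate equilibrium has $\max_i\kappa_i^2\le C/d$.*

*(b) If $\limsup\beta d/\log n<1$, then a.a.s. every equilibrium has $\max_i\kappa_i^2\ge c\,d^{-1/3}$.*

The existence statement in (a), at $d=n$, is DGH's Theorem 1.

### 4.4 The constant in the rate

Define
$$\Gamma_k=\sum_{k'}\min_h\sum_\tau\lambda_{k,k'\tau}\frac{(\tau-h)^2}{\tau},\qquad \Gamma_k^+=\min_h\sum_{k',\tau}\lambda_{k,k'\tau}\frac{(\tau-h)^2}{\tau}.$$
Each minimum equals the total weight times the difference between the weighted arithmetic and harmonic means of the precisions. Signal diversity says exactly that every $\Gamma_k$ is positive.

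**Proposition 1.** *Under the hypotheses of Theorem 1, there is $C$ such that a.a.s. every accurate equilibrium satisfies*
$$\frac1n\sum_{i\text{ not isolated}}\operatorname{dist}\Big(d\kappa_i^2,\ \big[1/\Gamma^+_{k(i)},\,1/\Gamma_{k(i)}\big]\Big)\le \frac C{\sqrt d}.$$

The interval is a single point when all types observed by $k$ have the same harmonic mean precision.

### 4.5 Discussion of the proofs

We compare each agent's inference problem with that of a fictitious agent whose neighborhood is the expected one. When errors are small, no single neighbor has much influence on the solution. As a result, agents of one network type inherit the same error to first order, whatever their own precisions. Contrasting two precision groups cancels this common part, giving
$$M_{t+3}\le K(1/d+M_t^2).$$
This inequality yields Theorem 1.

Theorem 2 requires exponential concentration. The obstacle is that neighbors' errors depend on the links over which we want to average. We show that, once certain population averages are held fixed, updating is a contraction. Deleting a set of nodes then has a controlled effect, and it restores independence from their links. The population averages are endogenous, but they are close to matrices of small dimension, so a union bound covers all their possible values.

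## 5. Related literature

The closest work is DGH. The model, the diversity condition, the contrast between two precision groups, and the idea of studying several rounds of updating at once are theirs. They also analyze the starting-time model in dense networks. Their Fact 1 shows, for $|\rho|<1$, that errors cannot fall faster than the reciprocal of degree. Our Theorem 2(b) is a local use of the mechanism behind their negative result for homogeneous signals.

Frongillo, Schoenebeck and Tamuz (2011) study fixed weights on general networks and best responses on complete ones. Shahrampour, Rakhlin and Jadbabaie (2013) bound tracking errors by spectral quantities when weights are exogenous. Here the weights are determined in equilibrium on a sparse network.

Removing high-degree nodes to obtain spectral concentration goes back to Feige and Ofek (2005). We use the version of Le, Levina and Vershynin (2017). Our deletion argument adapts the leave-one-out method, as used by Zhong and Boumal (2018) and Abbe, Fan, Wang and Zhong (2020).

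## 6. Discussion

We do not prove uniqueness or rule out equilibria with $M>c_*$. By Theorem 1(c), play from a starting time cannot approach any such equilibrium. The constant $d_0$ is not optimized, and Corollary 1 leaves open the window $\beta d\sim\log n$. Finally, longer memories give agents additional ways to separate new information from old, so the threshold may change when memory exceeds one period.

## Appendix A. Notation and preliminary lemmas

The positive constants $K$ and $c$ may change from line to line. Throughout, $n$ is large and $d$ exceeds a suitable constant.

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For a family $y=(y_l)_{l\in N}$, set $\|y\|^2=\sum_l|y_l|^2$. Its average over a set $C$ is $\operatorname{avg}_Cy$, and $\operatorname{avg}y=\operatorname{avg}_Ny$.

We use three published results.

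- **Horn (1970).** Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Euclidean space, with $S_0,S_2$ compact and $S_1$ open in $S_2$. If $f:S_2\to S_2$ is continuous and $f^j(S_1)\subset S_0$ for all large $j$, then $f$ has a fixed point in $S_0$.
- **Le, Levina and Vershynin (2017, Theorem 2.1).** Suppose edges are independent with probabilities at most $d/n$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d$ vertices gives an adjacency matrix $A'$ with $\|A'-\mathbb EA\|_{\rm op}\le K(\sqrt d+\sqrt{d'})$. Here $d'$ is the remaining maximum degree. For directed graphs, we apply this to the associated bipartite graph.
- **Pinelis (1994, Theorem 3.4, in Bernstein form).** Let $\xi_l$ be independent centered vectors in a Hilbert space, with $|\xi_l|\le a$ and $\sum\mathbb E|\xi_l|^2\le b^2$. Then $\Pr(|\sum\xi_l|\ge t)\le2\exp(-t^2/(2b^2+2at/3))$.

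### A.1 Best responses as regressions

Regard centered Gaussian variables as Euclidean vectors, with covariance as the inner product. Fix a period, and use primes for the next one. Set
$$x_l=\sqrt d\,e_l,\qquad \zeta_l=\sqrt{\tau_l}\,\eta_l,\qquad u_l=1/(\sqrt{\tau_l}P_l).$$
At isolated nodes, set $e_l=x_l=0$ and $u_l=0$. The vectors $\nu,\zeta_1,\dots,\zeta_n$ are orthonormal and orthogonal to all $x_l$. By (1),
$$(\sqrt{\tau_l}+u_l)a_l=(\sqrt{\tau_l}+u_l)\theta+\big[u_l(\rho e_l-\nu)+\zeta_l\big]. \tag{2}$$

Let $H$ be a Euclidean space containing the $x_l$. Write $z=(z^\theta,z^\nu,z^H)\in\mathbb R^2\oplus H$ and $\iota=(1,0,0)$. With $A_{il}=\mathbf 1\{l\in N_i\}$, define
$$\varphi_l=(\sqrt{\tau_l}+u_l,\,-u_l,\,\rho u_lx_l),\qquad J=\operatorname{diag}(0,1/d,I),\qquad T_i=J+\frac1d\sum_lA_{il}\varphi_l\varphi_l^\top,$$
$$\mathcal L_iz=-z^H-\frac{z^\nu}{\sqrt d}\,\nu+\frac1{\sqrt d}\sum_lA_{il}\langle z,\varphi_l\rangle\zeta_l .$$
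If $z^H\in\operatorname{span}(x_l)$, then $|\mathcal L_iz|^2=\langle z,T_iz\rangle$. Also, for any positive definite $T$,
$$1/(T^{-1}\iota)^\theta=\min\{\langle z,Tz\rangle:z^\theta=1\}. \tag{3}$$

**Lemma 1.** *If $i$ is not isolated, then $\psi_i=T_i^{-1}\iota$ satisfies*
$$x_i'=\mathcal L_i\psi_i,\qquad |x_i'|^2=\psi_i^\theta,\qquad \psi_i^H=-\frac\rho d\sum_lA_{il}u_l\langle\psi_i,\varphi_l\rangle x_l .$$

*Proof.* Put weight $w_l=A_{il}\langle\psi_i,\varphi_l\rangle/d$ on observation (2). Then $\sum w_l\varphi_l=\iota-J\psi_i$. This gives the third identity. It also shows that the estimator is unbiased, with error $\mathcal L_i\psi_i/\sqrt d$.

The covariance of this error with the bracket in (2) is $(\sqrt{\tau_l}+u_l)\psi_i^\theta/d$ for each $l\in N_i$. The error is therefore orthogonal to every change of weights that preserves unbiasedness, so the estimator is optimal. ∎

**Lemma 2.** *There is $c_0>0$ with the following property. Let $T=J+d^{-1}\sum_l w_l\varphi_l\varphi_l^\top$ with $w_l\ge0$. Let $C,C'$ be sets of non-isolated nodes with precisions $\tau$ and $\tau'\ne\tau$, respectively. Suppose $w_l\ge\delta d/|C|$ on $C$ and $\operatorname{avg}_C|e|^2\le c_0$, and likewise for $C'$. Put $\Theta=1+|\operatorname{avg}_Cx|^2+|\operatorname{avg}_{C'}x|^2$. Then, with $K$ depending on $\delta$,*
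$$(T^{-1}\iota)^\theta\le K\big(1+|\operatorname{avg}_Cx-\operatorname{avg}_{C'}x|^2\big),\qquad T^{-1}\preceq K\operatorname{diag}(\Theta,\Theta,I).$$
*If $T=T_i$, then even without the condition involving $c_0$,*
$$|x_i'|^2\le K\big(1+\operatorname{avg}_C|x|^2+\operatorname{avg}_{C'}|x|^2\big). \tag{4}$$

*Proof.* The average of $\langle z,\varphi_l\rangle/u_l$ over $C$ is
$$m_C=\tau(\operatorname{avg}_CP)z^\theta+(z^\theta-z^\nu)+\rho\langle z^H,\operatorname{avg}_Cx\rangle .$$
Since $u_l\ge c$, we have $m_C^2+m_{C'}^2+|z^H|^2\le K\langle z,Tz\rangle$. For small $c_0$, the coefficient of $z^\theta$ in $m_C-m_{C'}$ is bounded away from zero. Hence
$$(z^\theta)^2\le K(1+|\operatorname{avg}_Cx-\operatorname{avg}_{C'}x|^2)\langle z,Tz\rangle.$$
The formula for $m_C$ then gives $(z^\nu)^2\le K\Theta\langle z,Tz\rangle$. These inequalities prove the matrix bound, and taking $z=T^{-1}\iota$ proves the scalar bound.

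If the condition involving $c_0$ fails, (4) follows from $|x_i'|^2\le Kd$. ∎

### A.2 Typical networks

Let $\Pi=(\pi_{il})$, with the same formula on the diagonal, and let $E=A-\Pi$. A *hub* is a node with in-degree or out-degree above $10d$. Let $B_0$ be the set of hubs, and let $\Xi$ consist of the hubs and their observers.

A superscript $B$ on a matrix means that its rows and columns in $B$ are set to zero. We abbreviate $A^{B_0},E^{B_0},\Pi^{B_0}$ as $\hat A,\hat E,\hat\Pi$.

Consider a node outside $\Xi$ that observes no isolated node. It is *regular* if it has at least $\lambda_{k,k'\tau}d/2$ neighbors in each class $(k',\tau)$, where $k$ is its type. It is *$\delta$-diverse* if it has at least $\delta d$ neighbors of each of two precisions.

**Lemma 3.** *For $d$ above a constant, the following hold a.a.s.*

- **(G1)** *$|\Xi|\le ne^{-5d}$. Both $\hat E$ and the restriction of $E$ to rows outside $\Xi$ have operator norm at most $K\sqrt d$.*
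- **(G2)** *At most $n/d^3$ nodes are not regular.*
- **(G3)** *Given $\varepsilon\in(0,\beta)$, for a suitable $\delta>0$ and $d\ge d_\varepsilon$, at most $ne^{-(\beta-\varepsilon/2)d}$ nodes are not $\delta$-diverse.*

*Proof.* Chernoff bounds control three counts. First, $\mathbb E|\Xi|\le ne^{-10d}$. Second, the expected number of nodes violating a class bound in the definition of regularity is at most $ne^{-cd}$.

Third, let $Y$ count a node's neighbors with precision other than $\tau$. Since $\mathbb EY\ge\beta d-K$,
$$\Pr(Y\le\delta'd)\le\exp\big(t\delta'd-(1-e^{-t})\mathbb EY\big)\le Ke^{-(\beta-\varepsilon/8)d},$$
on choosing $t$ large and then $\delta'$ small. This bounds the expected share of nodes for which some such event occurs. Every other node has at least $\delta'd/|\mathbb S|$ neighbors of each of two precisions.

For fixed $\gamma>0$, each count is a.a.s. at most $e^{\gamma d}$ times the stated bound on its mean. Along subsequences with $d\to\infty$, this is Markov's inequality. For bounded $d$, changing a link affects only its endpoints and their observers. The Efron–Stein inequality then gives variance $O(n)$, and Chebyshev's inequality applies.

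Isolated nodes belong to both of the last two counts, and each has at most $10d$ observers outside $\Xi$. This proves the counting claims. The norm bounds follow by deleting the edges at hubs and applying Le–Levina–Vershynin, since $\|\Pi-\mathbb EA\|_{\rm op}\le1$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

Assume (G1) and (G2). For each type $k$, fix two classes $C_k,C_k'$ that have different precisions and lie in one network type observed by $k$.

**Lemma 4.** *For $X\in\mathcal X$, put $\mu=M(X)+1/d$. Then*
$$M(\Phi X)\le K\mu,\qquad M(\Phi^3X)\le K(1/d+\mu^2).$$

*Proof.* Since $M$ is bounded, we may assume that $\mu$ is below a small constant.

**Step 1: One update.** Let $g$ be the largest distance between the averages of $e$ over two classes of the same network type. Then $g^2\le K\mu$.

Put $y_l=(e_l,|e_l|^2)$. For regular $i$ of type $k$, define
$$f_i^2=\sum_{C\in\{C_k,C_k'\}}|\operatorname{avg}_{N_i\cap C}y-\operatorname{avg}_Cy|^2 ,$$
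and put $f_i=1$ at other nodes. Since $\pi_{il}$ is constant on a class,
$$\sum_{l\in C}A_{il}(y_l-\operatorname{avg}_Cy)=\sum_{l\in C}E_{il}(y_l-\operatorname{avg}_Cy).$$
Thus (G1) and (G2) give
$$f_i\le K,\qquad \operatorname{avg}f^2\le K\mu/d. \tag{5}$$
When $f_i$ is below a small constant, apply Lemma 2 to $N_i\cap C_k$ and $N_i\cap C_k'$. Otherwise use $|e_i'|^2\le K$. In both cases,
$$|e_i'|^2\le K(1/d+g^2+f_i^2)\le K(\mu+f_i^2). \tag{6}$$
Averaging gives
$$M(\Phi X)\le K(1/d+g^2)\le K\mu. \tag{7}$$

**Step 2: Comparison with the expected neighborhood.** Now let $e$ denote the errors with covariance $\Phi X$, retaining $f$ from Step 1. Thus $|e_l|^2\le K(\mu+f_l^2)$.

Define $\tilde f$ from these errors as in Step 1, and call $i$ *good* if $\tilde f_i^2\le\mu$. Good nodes are regular, and at most $Kn/d$ nodes are not good. At good nodes, Lemma 2 applies with $\Theta\le Kd\mu$.

Fix a type $k$, and let $i$ range over that type. Define
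$$\bar T=J+\frac1d\sum_l\pi_{il}\varphi_l\varphi_l^\top,\qquad\bar\psi=\bar T^{-1}\iota,\qquad w_l=\langle\bar\psi,\varphi_l\rangle\mathbf 1\{\pi_{il}>0\}.$$
Apply Lemma 2 to the non-isolated parts of $C_k,C_k'$. It gives $\bar\psi^\theta+|\bar\psi^\nu|\le Kd\mu$. Because $\langle\bar\psi,\bar T\bar\psi\rangle=\bar\psi^\theta$, we also have $|\bar\psi^H|^2+\operatorname{avg}w^2\le Kd\mu$. Consequently,
$$|w_l|\le Kd(\mu+\sqrt\mu\,f_l)\le Kd\sqrt\mu. \tag{8}$$
Together with (5), this gives
$$\operatorname{avg}(w^2|x|^2)\le Kd\big(\mu\operatorname{avg}w^2+\max w^2\cdot\operatorname{avg}f^2\big)\le Kd^2\mu^2.$$

Let $h_i=(T_i-\bar T)\bar\psi=d^{-1}\sum_lE_{il}w_l\varphi_l$. By (G1),
$$\sum_{i\text{ good}}\big((h_i^\theta)^2+(h_i^\nu)^2\big)\le Kn\mu,\qquad\sum_{i\text{ good}}|h_i^H|^2\le Knd\mu^2. \tag{9}$$
Since $\psi_i-\bar\psi=-T_i^{-1}h_i$, Lemmas 1 and 2 imply
$$\sum_{i\text{ good}}|x_i'-\mathcal L_i\bar\psi|^2=\sum_{i\text{ good}}\langle h_i,T_i^{-1}h_i\rangle\le Knd\mu^2. \tag{10}$$

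**Step 3: Class averages agree to second order.** We can write
$$\mathcal L_i\bar\psi=m_k+d^{-1/2}\sum_lE_{il}w_l\zeta_l,$$
where $m_k$ is common to the network type.

Let $B$ be the good part of a class $C$ of this type. Then $|B|\ge cn$ and $\|E^\top\mathbf 1_B\|^2\le Kdn$. Every entry of $E^\top\mathbf 1_B$ has absolute value at most $11d$. By (5) and (8),
$$|\operatorname{avg}_{i\in B}\mathcal L_i\bar\psi-m_k|^2=\frac{\sum_l(E^\top\mathbf 1_B)_l^2w_l^2}{d|B|^2}\le\frac{K(d^3n\mu^2+d^4\mu\|f\|^2)}{dn^2}\le Kd\mu^2 .$$
With (10), this shows $|\operatorname{avg}_Be'-m_k/\sqrt d|\le K\mu$.

By (7), $\operatorname{avg}|e'|^2\le K\mu$. Cauchy–Schwarz therefore gives $|\operatorname{avg}_Ce'-\operatorname{avg}_Be'|\le K\sqrt{\mu/d}\le K\mu$. So $g\le K\mu$ at $\Phi^2X$. Applying (7) to $\Phi^2X$ finishes the proof. ∎

**Proof of Theorem 1.** By Lemma 4, there is $K_*$ such that $M(\Phi^jX)\le K_*(1/d+M(X)^2)$ for $j=3,4,5$. Take $c_*=1/(4K_*)$ and $d$ large. Then $M(X)\le c_*$ implies
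$$M(\Phi^jX)\le K_*/d+M(X)/4\le c_*/2\qquad(j=3,4,5). \tag{11}$$
At a fixed point, this proves (b).

Iterating (11) shows that $\Phi^j$ maps $\{M<c_*\}$ into $\{M\le c_*/2\}$ for all $j\ge3$. These sets are convex because $M$ is linear. Horn's theorem, with $S_2=\mathcal X$, gives a fixed point with $M\le c_*/2$. Together with (b), this proves (a).

From a starting time, agents first observe independent signals. Thus $M_1\le K/d$ by (G2), and (7) and (11) give (c). ∎

**Proof of Proposition 1.** Apply the proof of Lemma 4 at an accurate equilibrium, where $\mu\le K/d$. At good nodes, $|\psi_i|\le K$ and $d\kappa_i^2-\bar\psi^\theta=-\langle\psi_i,h_i\rangle$. By (9), their total contribution to $\sum_i|d\kappa_i^2-\bar\psi^\theta|$ is at most $Kn/\sqrt d$. By (5) and (6), the other non-isolated nodes contribute at most $Kn/d$.

It remains to bound $\bar\psi^\theta$. We have $\operatorname{avg}|u-\tau^{-1/2}|\le K/d$. Using $z=(1,1+h,0)$ in (3) gives $1/\bar\psi^\theta\le\Gamma_k^+ +K/d$. In particular, the minimizer $z=\bar\psi/\bar\psi^\theta$ is bounded.

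Class averages of $x$ within a network type differ by at most $\sqrt d\,g\le K/\sqrt d$. Also, $\operatorname{avg}(|e|^2|x|)\le K/\sqrt d$. The average of $\langle z,\varphi_l\rangle$ over a class $(k',\tau)$ is therefore $(\tau-h_{k'})/\sqrt\tau+O(d^{-1/2})$, for a bounded $h_{k'}$ independent of $\tau$. Jensen's inequality gives $1/\bar\psi^\theta\ge\Gamma_k-K/\sqrt d$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof strategy

For part (a), we suppose that the set $F$ of failing agents is too large and deduce that $|F|\le K|F|/\sqrt d$. The probabilistic input is Lemma 5, which says that sampling deviations rarely occur close together. Its events do not refer to a particular equilibrium, so the conclusion holds for all accurate equilibria simultaneously.

**Lemma 5.** *Fix $\eta,K_1>0$, and let $r$ be $\lceil\sqrt d\rceil$ or $\lceil d^4\rceil$. Let $\mathcal N$ be a nonrandom set with $\log|\mathcal N|\le K_1r$. For $\Lambda\in\mathcal N$ and $B\subset N$, let $g^{\Lambda,B}$ be a family of Euclidean vectors of norm at most $K_1$. Assume it vanishes on $B$ and is determined by the links with no endpoint in $B$. Suppose that, on (G1),*
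$$\|g^{\Lambda,B}-g^{\Lambda,B_0}\|^2\le K_1\sqrt d\,|B|\qquad\text{for all }B\supset B_0. \tag{12}$$
*Call $j$ flagged for $\Lambda$ if $|(\hat Eg^{\Lambda,B_0})_j|>2\eta d$.*

*If $d$ exceeds a constant, then a.a.s., for every $\Lambda$, at most $ne^{-3d/2}$ nodes can reach $r$ or more flagged nodes by paths of length at most 8 in $\hat A$.*

*Proof.* Say that $j\in B$ *deviates* if $|\sum_{l\notin B}E_{jl}g_l^{\Lambda,B}|>\eta d$. Condition on the links outside $B$. The deviation events are then independent of one another and of the links inside $B$. By Pinelis's inequality, each has probability at most $2e^{-cd}$.

Call $(\Lambda,B)$ a *witness* if $b=|B|\ge\max(r,ne^{-2d})$, the set $B$ contains at least $b'=\lceil(1-2/r)b\rceil$ links, and at least $b/20$ of its members deviate. The expected number of witnesses of size $b$ is at most
$$|\mathcal N|\binom nb\binom{b^2}{b'}\Big(\frac dn\Big)^{b'}2^b(2e^{-cd})^{b/20}\le(Kd)^b\Big(\frac nb\Big)^{2b/r}e^{-cdb/20}\le e^{-c'db}.$$
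Since $d\max(1,ne^{-2d})\to\infty$, a.a.s. there is no witness.

Now suppose (G1) holds and the conclusion fails for some $\Lambda$. Degrees in $\hat A$ are at most $10d$, so each radius-8 ball meets at most $Kd^{16}$ others. We can therefore select $m\ge ne^{-2d}\ge|B_0|$ disjoint balls, each containing $r$ flagged nodes.

In each ball, join $r$ flagged nodes to the center by paths of length at most 8. Let $B$ be the union of these paths and $B_0$. Then $mr\le|B|\le10mr$, and $B$ contains at least $|B|-2m$ links.

By (12) and (G1), at most $K|B|/(\eta^2\sqrt d)\le mr/2$ of the selected flagged nodes fail to deviate. So $(\Lambda,B)$ is a witness. ∎

### C.2 Carrying out the steps for part (a)

Assume (G1)–(G3), and fix an accurate equilibrium. Constants are chosen in the following order: $\delta$ from (G3), a large $R$, a small $\eta$, and finally $d_\varepsilon$. From now on, $K$ may depend on $\delta$ and $R$, but not on $\eta$.

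Let $F_0$ be the set of nodes that are not $\delta$-diverse, and let
$$F=F_0\cup\{i:|x_i|>R\}.$$
Outside $F$, we have $\kappa_i^2\le R^2/d$. Suppose, for a contradiction, that $|F|>ne^{-(\beta-\varepsilon)d}$. By (G3), (5) and (6), for large $R$,
$$|F_0|\le|F|/d^3,\qquad ne^{-d}<|F|\le Kn/d. \tag{13}$$

Put $\bar A=\hat A/d$. Its row and column sums are at most 10. Since $\bar A=\hat\Pi/d+\hat E/d$, every real vector $v$ satisfies
$$\max_i|(\bar Av-\hat Ev/d)_i|\le\operatorname{avg}|v|,\qquad\max_i\big|\big(\bar A^8v-(\hat E/d)^8v\big)_i\big|\le K\|v\|/\sqrt n. \tag{14}$$
The second bound uses $\bar A^8-(\hat E/d)^8=\sum_{s=0}^7\bar A^s(\hat\Pi/d)(\hat E/d)^{7-s}$.

Call a nonnegative vector *small* if it is entrywise at most $K\eta+v'$, for some $v'$ with $\|v'\|^2\le K|F|/\sqrt d$. Finite sums, constant multiples and applications of $\bar A$ preserve this property.

#### Step 1: Removing the large errors

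Let $v=\bar A\big((1+|x|^2)\mathbf 1_F\big)$ and $Z=\sum_{l\in F}(1+|x_l|^2)^2$. By (13) and (14), $\|v\|^2\le KZ/d$.

Stationarity and (4) give $|x_i|^2\le K(1+v_i)$ outside $F_0$. Hence $Z\le K|F|+KZ/d+Kd^2|F_0|$, and so $Z\le K|F|$. It follows that
$$b=\mathbf 1_F+\sqrt v\quad\text{satisfies}\quad\|b\|^2\le K|F|. \tag{15}$$
In particular, $\operatorname{avg}b\le K/\sqrt d$, and $\bar Ab$ is small by (14).

Set $\hat x_l=x_l\mathbf 1\{l\notin F\}$. For $y\in H$, let $\varphi_l(y)$ be given by the formula for $\varphi_l$, with $x_l=y$ and $u_l(y)=\tau_l^{-1/2}(1+\rho^2|y|^2/d)^{-1}$. Let $G_l(y)=\varphi_l(y)\varphi_l(y)^\top$. On bounded sets, $\varphi_l$ and $G_l$ are bounded and Lipschitz, while $u_l$ is $(K/d)$-Lipschitz.

Define
$$\bar S_k=\frac1n\sum_{l\notin B_0}p_{k,k(l)}G_l(\hat x_l),\qquad D_i=\frac1d\sum_l\hat E_{il}G_l(\hat x_l),\qquad\omega_i=|D_i|.$$
Then $\omega_i\le K$ and $\|\omega\|^2\le Kn/d$. The vector $\omega$ depends only on the Gram matrix of $\hat x$, so it does not change over time.

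Call $i$ *ordinary* if $i\notin F$ and $v_i\le\delta/2$. At all other nodes, $b_i\ge c$. An ordinary node has at least $\delta d/2$ neighbors outside $F$ of each of two precisions. By Lemma 2, the matrices $T_i$ and $J+\bar S_{k(i)}+D_i$ are then at least $c_1I$, for a constant $c_1>0$. They differ in norm by at most $Kv_i$.

Lemma 2 also gives $J+\bar S_k\succeq c_1I$, after decreasing $c_1$ if necessary. Define
$$\Psi(S)=(J+\operatorname{proj}S)^{-1}\iota,$$
where $\operatorname{proj}$ is the nearest-point projection onto the convex set $\{S:J+S\succeq c_1I\}$. This map is bounded and Lipschitz, uniformly in the dimension. It commutes with orthogonal transformations of $H$.

Put $z_i=\Psi(\bar S_{k(i)}+D_i)$ and $\bar z_k=\Psi(\bar S_k)$. Theorem 1 bounds $\operatorname{avg}|\hat x|^2$ independently of $R$. So Lemma 2 gives $\bar z_k^\theta\le K_0$, with $K_0$ **independent of $R$**.

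Let $\hat{\mathcal L}_i$ be $\mathcal L_i$ formed with $\hat A$ and $\varphi_l(\hat x_l)$. At ordinary nodes, $|\psi_i-z_i|\le Kv_i$ and $|(\mathcal L_i-\hat{\mathcal L}_i)\psi_i|^2\le Kv_i$. Using boundedness at the other nodes, we obtain for every $i$
$$\hat x_i'=\hat{\mathcal L}_iz_i+O(b_i),\qquad|\hat x_i|^2\le K_0+K(\omega_i+b_i). \tag{16}$$

#### Step 2: How deviations propagate

We have $z_j=\bar z_{k(j)}+O(\omega_j)$. For a non-hub $j$, (16) therefore gives
$$\hat x_j'=m_{k(j)}+\xi_j+O(\omega_j+b_j),\qquad\xi_j=d^{-1/2}\sum_l\hat E_{jl}\langle\bar z_{k(j)},\varphi_l(\hat x_l)\rangle\zeta_l,$$
where $|m_k|\le K$. By (G1), the matrix with rows $\xi_j$ has operator norm at most $K$.

Thus $\varphi_j(\hat x_j')$ is the sum of a bounded vector depending only on $j$'s class, the vector $(0,0,\rho\tau_j^{-1/2}\xi_j)$, and a remainder $O(\omega_j+b_j+1/d)$. Substitute this into the next period's formula for $D_i$.

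The terms depending only on classes contribute at most $K\chi_i$, where
$$\chi_i^2=\sum_{\text{classes }C}\Big(\frac1d\sum_{j\in C}\hat E_{ij}\Big)^2.$$
For bounded vectors $y_j$, the terms involving $\xi$ satisfy
$$\Big|\frac1d\sum_j\hat E_{ij}\xi_jy_j^\top\Big|\le\frac Kd\Big(\sum_j\hat E_{ij}^2\Big)^{1/2}\le\frac K{\sqrt d}.$$
For the remainders, use $|\hat E_{ij}|\le\hat A_{ij}+d/n$. Altogether,
$$\omega\le K\big(\bar A\omega+\bar Ab+\chi+d^{-1/2}\big). \tag{17}$$

Apply Lemma 5 with $r=\lceil\sqrt d\rceil$ and a single family, in which $g_l^B$ is the unit vector indicating $l$'s class for $l\notin B$. It shows that $(\bar A\chi)_i\le K\eta$ outside a set of size $ne^{-3d/2}\le|F|/d$. So $\bar A\chi$ is small.

Multiplying (17) successively by $\bar A,\dots,\bar A^7$ now shows that
$$\bar A\omega\text{ is small provided that }\bar A^8\omega\text{ is small.} \tag{18}$$

Let $Q=n/|F|$. If $Q\le d^8$, then $\|(\hat E/d)^8\omega\|^2\le Kn/d^9\le K|F|/d$. In that case, (14) shows that $\bar A^8\omega$ is small. Steps 3–5 treat the case $Q>d^8$.

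#### Step 3: Population averages have a short description

Let $L=\lceil8\log Q/\log d\rceil$. Since $d^8<Q\le\min(n,e^d)$, we have $L\le d$. Also, for any given constant $K$, we have $K^L\le Q^{1/8}$ once $d$ is large.

Realize the equilibrium over periods $-L,\dots,L$ in the space
$$H=\mathbb R^n\oplus\operatorname{span}\{\nu_t,\zeta_{l,t}:-L\le t<L\},$$
with every $x_l(-L)$ in $\mathbb R^n$. Let $X(t)$ have rows $\hat x_l(t)$, and define
$$V_{il}=\frac{\hat A_{il}\langle z_i,\varphi_l(\hat x_l)\rangle}{\sqrt d},\qquad W_{il}=\frac{\rho\,u_l(\hat x_l)V_{il}}{\sqrt d}.$$
These matrices depend only on the Gram matrix of $\hat x$. They are therefore independent of time and of the chosen realization.

At ordinary nodes, $z_i^H=-(WX)_i$, as in Lemma 1. Thus (16) yields
$$\hat x_i(t+1)=(WX(t))_i-\frac{z_i^\nu}{\sqrt d}\nu_t+\sum_lV_{il}\zeta_{l,t}+O(b_i). \tag{19}$$
The degree bounds give $\|W\|_{\rm op}\le K$ and $\|V\|_{\rm op}\le K\sqrt d$.

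For any vectors $y_i,y_l'$, we have the Schur product bound
$$\big\|(\hat E_{il}\langle y_i,y_l'\rangle)_{il}\big\|_{\rm op}\le\|\hat E\|_{\rm op}\max|y_i|\max|y_l'|. \tag{20}$$
Indeed, the associated bilinear form in $(s,s')$ is $\sum\hat E_{il}\langle s_iy_i,s_l'y_l'\rangle$.

Obtain $W_0$ from $W$ by replacing $\hat A$ with $\hat\Pi$ and $z_i$ with $\bar z_{k(i)}$. Its rank is at most the number $k_0$ of network types. By (20) and $\|\omega\|^2\le Kn/d$, the remainder $W_1=W-W_0$ satisfies $\|W_1\|_{\rm op}\le K/\sqrt d$.

Now
$$W^s-W_1^s=\sum_{j<s}W_1^{s-1-j}W_0W^j.$$
Hence the rows of $(W^s-W_1^s)X(-L)$, for all $s\le2L$, lie in one subspace of dimension at most $2k_0L$. Rotate the initial realization so that this subspace lies in the first $2k_0L$ coordinates of $\mathbb R^n$.

Let $U_L$ be the span of those coordinates and the $\nu_t$. Given $L$, this is a nonrandom space. For $0\le t\le L$, iterating (19) bounds the operator norm of the part of $X(t)$ orthogonal to $U_L$ by
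$$(K/\sqrt d)^LR\sqrt n+K^L\big(\sqrt d+\sqrt{|F|}\big)\le K^L\sqrt n\,Q^{-7/16}.$$
Here we used $d\le d|F|\le nQ^{-7/8}$. Consequently, $\bar S_k(t)$ is within $K^LQ^{-7/16}$, in Frobenius norm, of its compression to $\mathbb R^2\oplus U_L$.

Let $\mathcal N$ consist of all integers $L\le d$ together with sequences $\Lambda=(\Lambda_k(t))_{k,\,0\le t<L}$ of symmetric matrices supported on $\mathbb R^2\oplus U_L$, with entries in $e^{-d}\mathbb Z\cap[-K,K]$. This set is nonrandom, and $\log|\mathcal N|\le Kd^4$. Rounding gives a member with
$$\max_{k,t}|\Lambda_k(t)-\bar S_k(t)|\le K^LQ^{-7/16}. \tag{21}$$

#### Step 4: Updating contracts when population averages are fixed

For a vector at time $t$, call its projection on $\operatorname{span}_l\zeta_{l,t-1}$ its *new* part, and call the rest its *old* part.

Each row of $W$ has Euclidean norm at most $K/\sqrt d$ and absolute sum at most $K$. Split $V$ according to $\hat A=\hat E+\hat\Pi$. The first piece has operator norm at most $K$ by (20). The second has rows of norm at most $K\sqrt{d/n}$. Since $d^2\le n$, every row of $WV$ has norm at most $K_2/\sqrt d$, for a constant $K_2$.

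Let $\mathcal C_t$ be the closed convex set of $z$ such that $z^H$ involves no shock dated $t$ or later and has new part of norm at most $K_2/\sqrt d$. By (19) and the identity $z_i^H=-(WX)_i$ at ordinary nodes,
$$\operatorname{dist}(z_i(t),\mathcal C_t)\le K\big(b_i+(\bar Ab)_i\big)\qquad(0\le t<L). \tag{22}$$

Let $\Psi_t$ be $\Psi$ followed by projection onto $\mathcal C_t$. It is bounded and Lipschitz. For any sequence $\Lambda$ of symmetric matrices and any $B\subset N$, define $y^{\Lambda,B}$ by $y(0)=0$ and
$$\begin{aligned}\tilde z_i&=\Psi_t\Big(\Lambda_{k(i)}(t)+\frac1d\sum_lE^B_{il}G_l(y_l(t))\Big),\\ y_i(t+1)&=-\tilde z_i^H-\frac{\tilde z_i^\nu}{\sqrt d}\nu_t+\frac1{\sqrt d}\sum_lA^B_{il}\langle\tilde z_i,\varphi_l(y_l(t))\rangle\zeta_{l,t}.\end{aligned} \tag{23}$$
For fixed $\Lambda$, this process depends only on links with no endpoint in $B$. On (G1), for $B\supset B_0$, the update has four properties.

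*(i) Boundedness.* The old part of each output is at most $K$. The new part is at most $K(1+\max|y^{\rm old}|+d^{-1/2}\max|y^{\rm new}|)$. So there are constant bounds on the two parts that the update preserves. Take them larger than $R$. All inputs below satisfy these bounds.

*(ii) Uniform sensitivity.* Since $\sum_l|E^B_{il}|\le11d$, one update is $K$-Lipschitz in $(y,\Lambda)$ for the maximum norm over nodes and types.

*(iii) Contraction.* Fix $\Lambda$, take $B=B_0$, and let $\Delta$ denote differences between two runs. By (G1), $\|\Delta\tilde z\|\le Kd^{-1/2}\|\Delta y\|$. The definition of $\mathcal C_t$ and the Lipschitz bound on $u_l$ give
$$|\Delta\langle\tilde z_i,\varphi_l\rangle|\le K\big(|\Delta\tilde z_i|+|\Delta y_l^{\rm old}|+d^{-1/2}|\Delta y_l|\big).$$
Summing squares and using the degree bounds, we find
$$\begin{aligned}\|\Delta y^{\rm old}(t+1)\|&\le Kd^{-1/2}\|\Delta y(t)\|,\\ \|\Delta y^{\rm new}(t+1)\|&\le K\|\Delta y^{\rm old}(t)\|+Kd^{-1/2}\|\Delta y(t)\|.\end{aligned}$$
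The update therefore contracts by a factor $Kd^{-1/4}\le1/2$ in the norm
$$\|y\|_*=\|y^{\rm old}\|+d^{-1/4}\|y^{\rm new}\|.$$
Note that $\|y\|\le d^{1/4}\|y\|_*$.

*(iv) Deletion.* Replace $B_0$ with $B$, keeping the input fixed. The squared change in the output at $i$ is at most $K(\mathbf 1_B(i)+(\bar A\mathbf 1_B)_i+|B|/n)$. These changes sum to at most $K|B|$. By (iii),
$$\|y^{\Lambda,B}(L)-y^{\Lambda,B_0}(L)\|^2\le K\sqrt d\,|B|. \tag{24}$$

#### Step 5: The vector $\bar A^8\omega$ is small

By (15), (16) and (22), the path $\hat x(t)$ obeys update (23) with $\Lambda=\bar S$ and $B=B_0$, up to an error of norm $K\sqrt{|F|}$ per period. Its different initial condition contributes at most $(Kd^{-1/4})^LK\sqrt n\le\sqrt{|F|}$ in the contracted norm. Thus
$$\|\hat x(L)-y^{\bar S,B_0}(L)\|^2\le K\sqrt d\,|F|.$$
By (ii), replacing $\bar S$ with the sequence $\Lambda$ from (21) changes each $y_l(L)$ by at most $K^LQ^{-7/16}\le d^{-2}$.

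For every member of $\mathcal N$, define $g_l^{\Lambda,B}=G_l(y_l^{\Lambda,B}(L))\mathbf 1\{l\notin B\}$. Replace it by zero if it exceeds the bound supplied by (i), which never happens when $B\supset B_0$. For our chosen $\Lambda$, the preceding estimates and (G1) imply
$$\omega_j\le d^{-1}|(\hat Eg^{\Lambda,B_0})_j|+Kd^{-2}+\omega_j',\qquad\|\omega'\|^2\le K|F|/\sqrt d. \tag{25}$$

By (24), Lemma 5 applies with $r=\lceil d^4\rceil$. So all but $|F|/d$ nodes $i$ reach fewer than $r$ flagged nodes within eight steps.

Fix such an $i$, and apply $\bar A^8$ to the first term in (25). Unflagged nodes contribute at most $K\eta$. By (14), applied to the indicator of the reachable flagged nodes, the flagged ones contribute at most $K\sqrt r\,(n^{-1/2}+d^{-4})\le Kd^{-2}$. At the remaining nodes $i$, the result is bounded by $K$. Hence $\bar A^8\omega$ is small.

#### Step 6: The contradiction

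By (15) and (18), $\bar A(\omega+b)$ is small. Choose $\eta$ small enough. Then (16) shows that all but $K|F|/\sqrt d$ nodes satisfy
$$(\bar A\mathbf 1_F)_i\le\delta/2,\qquad(\bar A|\hat x|^2)_i\le10K_0+1.$$
Suppose such a node lies outside $F_0$. It has two groups of at least $\delta d/2$ neighbors outside $F$, with different precisions. The average of $|x|^2$ in each group is at most $2(10K_0+1)/\delta$.

By (4) and stationarity, $|x_i|\le R_1$ for a constant $R_1$ independent of $R$. Choosing $R\ge R_1$ at the outset, we conclude that $i\notin F$. Therefore
$$|F|\le|F_0|+K|F|/\sqrt d<|F|$$
for large $d$. This contradiction proves (a), with $C_\varepsilon=R^2$. ∎

### C.3 Proof of part (b)

We may assume $ne^{-(\beta+\varepsilon)d}\ge1$. Then $d\le K\log n$ and $ne^{-\beta d}\to\infty$.

Choose $k$ and $\tau$ attaining the minimum that defines $\beta$. A type-$k$ node has no neighbor of precision other than $\tau$ with probability $(1+o(1))e^{-\beta d}$. Two such events share at most one potential link, so their joint probability is at most $1+o(1)$ times the product. By Chebyshev's inequality and (G1), a.a.s. at least $cne^{-\beta d}$ such nodes lie outside $\Xi$.

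Take one of these nodes, $i$, and any equilibrium. Let $y$ be the largest aggregation error in $\{i\}\cup N_i$. If $y<\infty$, use $z=(1,1+\tau,0)$ in (3):
$$\frac1y\le\frac1{\kappa_i^2}\le(1+\tau)^2+\sum_{l\in N_i}\tau(1-1/P_l)^2\le K(1+dy^2).$$
Thus $y\ge cd^{-1/3}$ in all cases.

Any node belongs to $\{i\}\cup N_i$ for at most $10d+1$ nodes $i\notin\Xi$. So at least $cne^{-\beta d}/(10d+1)$ agents have error at least $cd^{-1/3}$. For large $d$, this count exceeds $ne^{-(\beta+\varepsilon)d}$. ∎
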